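# On the Law of the Planning Horizon Under Partial Observability

Claude

*Autonomous unpublished manuscript*

## Abstract

The Blackwell discount factor $\gamma_{Bw}$ of a Markov Decision Process (MDP) is the point beyond which a longer planning horizon no longer changes the optimal policy. Experiments on random MDPs suggest that it falls when states are merged into observations. We determine its limiting distribution. With $n$ states and $m$ observations, $\mathbb P(\gamma_{Bw}\le\gamma)=\exp(-\Theta(1)(1-\gamma)m^{3/2}/\sqrt n)+o(1)$ at every level of observability, and we identify the constant. The required horizon is therefore linear in $n$ under full observability, while a myopic agent becomes exactly optimal below $n^{1/3}$ observations. This threshold extends to arbitrary sparse transition functions in which actions matter.

## Introduction

A Reinforcement Learning (RL) agent with discount factor $\gamma$ plans about $1/(1-\gamma)$ steps ahead. Short horizons save computation and data, but they can select the wrong policy. The Blackwell discount factor marks the horizon at which this bias disappears (Grand-Clément and Petrik 2023). In the worst case, that horizon is exponential in the number of states (Allamigeon et al. 2026). This says little about typical problems, or about the role of what the agent can see.

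Lefebvre and Durand (2025) argued that partial observability favours shallow planning. They sampled random MDPs, merged states into observations, and saw the distribution of $\gamma_{Bw}$ move towards zero. They left two questions open: what produces this trend, and whether structural parameters can predict $\gamma_{Bw}$ more accurately than worst-case bounds do.

**Contributions** We answer both questions for large instances of their model.

- Under full observability, $n(1-\gamma_{Bw})$ converges to an exponential variable (Thm. 1). To our knowledge, this is the first limit law for the Blackwell discount factor.
- One law holds uniformly from full observability to blindness (Thm. 2). Merging $k$ states per observation divides the horizon by a factor of order $k^{3/2}$, until planning becomes unnecessary at $m\asymp n^{1/3}$.
- For coarse observations, the transitions need not be random. Any sparse transition function enters the law through a single parameter, an $L_2$ action variation (Thm. 3).
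- In that regime, we also obtain the exact leading term of the planning loss and the best horizon for a given amount of data (Thm. 4).

## Fully Observable Setting

We consider MDPs with $n$ states, actions $\{1,2\}$, transition function $P$ and rewards $R$. For a deterministic policy $\pi$, let $P_\pi$ be its transition matrix and $V^\pi_\gamma$ its discounted value. Let $\bar\pi$ be the policy that always takes the other action. We write $P_a$ for the matrix of action $a$, and $D=P_1-P_2$. Appendix A lists the notation.

**Blackwell Discount Factor** Some policy is optimal for all $\gamma$ close enough to $1$ (Blackwell 1962). In our models it is almost surely unique. We define $\gamma_{Bw}$ as the smallest $\gamma\ge0$ such that this policy is optimal on all of $[\gamma,1)$. In particular, $\gamma_{Bw}=0$ means that the myopic policy is optimal at every horizon.

**Definition 1 (Random MDP; Jiang, Singh, and Tewari 2016).** In $Fixed(n,d)$, each state-action pair draws $d$ successors uniformly, here with replacement. Their probabilities are $d$ uniform variables on $[0,1]$, normalized to sum to one. Rewards are uniform on $[0,1]$. All draws are independent.

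We fix $d\ge3$. The experiments of Lefebvre and Durand use $d=3$.

### An Exact Formula

**Definition 2 (Switching threshold).** The largest reward that the unused action at $s$ can have without improving on $\pi$ is
$$\theta^\pi_s(\gamma)=R(s,\pi(s))+\gamma\big((P_\pi-P_{\bar\pi})V^\pi_\gamma\big)(s).$$
We write $\theta^\pi_s(1)$ for its limit as $\gamma\uparrow1$.

**Proposition 1 (Product formula).** *Let the rewards be i.i.d., independent of $P$, with continuous distribution function $F$. The Blackwell optimal policy $\pi$ is almost surely unique, and for $\gamma<1$,*
$$\mathbb P(\gamma_{Bw}\le\gamma)=\mathbb E\prod_s\frac{F\big(\inf_{\gamma'\in[\gamma,1)}\theta^\pi_s(\gamma')\big)}{F(\theta^\pi_s(1))}.$$

The proof is in Appendix B. It conditions on the optimal policy in the way that Dyer, Frieze, and McDiarmid (1986) condition on an optimal basis. The difficulty lies in evaluating the product, because the thresholds depend on the whole MDP and discounting gives no contraction at $\gamma=1$.

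### The Limit Law

**Theorem 1 (Full observability).** *In $Fixed(n,d)$, the variable $n(1-\gamma_{Bw})$ converges in distribution to an exponential variable with rate $c_{d,1}\in(0,\infty)$.*

The rate is given by a Bellman equation on an infinite random tree (Eq. 4). To transfer that computation to the finite MDP, we prove a mixing bound that holds for all policies at once (Lem. 3).

The horizon of order $n$ is due to a small fraction of the states, whose two actions are nearly tied.

**Proposition 2 (Shallow planning is nearly optimal).** *For every $\zeta>0$ there are $c>0$ and $t=O(\log n)$ such that the following holds in $Fixed(n,d)$ with probability at least $1-\zeta-o(1)$. The policy that is greedy after $t$ steps of undiscounted value iteration loses at most $n^{-c}$ in average reward. It differs from the Blackwell optimal policy in at most $n^{1-c}$ states.*

## Horizon Under Partial Observability

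We use state abstraction (Abel, Hershkowitz, and Littman 2016), as in the experiments of Lefebvre and Durand.

**Definition 3 (Random abstraction).** Let $n=mk$. Partition the states uniformly at random, independently of the MDP, into $m$ observations of $k$ states each. The abstract MDP has the observations as its states, with
$$R(s,a)=\frac1k\sum_{i\in s}R(i,a),\qquad P(s'|s,a)=\frac1k\sum_{i\in s}\sum_{i'\in s'}P(i'|i,a).$$

From now on, policies, values and $\gamma_{Bw}$ refer to the abstract MDP. Let $\beta_d$ be the expected sum of squares of the $d$ weights in Def. 1, so that $\beta_3\approx0.430$. Set
$$c_\infty=\sqrt{\frac{\pi-1}{2\pi^3}}\approx0.186,$$
where, in numerical constants only, $\pi=3.14\ldots$

**Theorem 2 (Every level of observability).** *There are constants $c_{d,k}>0$, with $c_{d,k}\to c_\infty\sqrt{2\beta_d}$ as $k\to\infty$, such that the random abstraction of $Fixed(n,d)$ satisfies*
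$$\lim_{n\to\infty}\ \sup_{k\mid n}\ \sup_{\gamma\in[0,1]}\left|\mathbb P(\gamma_{Bw}\le\gamma)-\exp\Big(-c_{d,k}(1-\gamma)\frac{m^{3/2}}{\sqrt n}\Big)\right|=0.$$

The proof is in Appendices B to F, and Thm. 1 is the case $k=1$. Taking $\gamma=0$ gives a threshold.

**Corollary 1 (Cube-root threshold).** *If $m/n^{1/3}\to\alpha\in[0,\infty]$, the probability that the myopic policy is optimal at every horizon tends to $\exp(-c_\infty\sqrt{2\beta_d}\,\alpha^{3/2})$.*

The downward trend comes from averaging twice. Abstraction averages rewards over $k$ states, so reward gaps have size $k^{-1/2}$. Future values are averaged again over the successors of those states, so their gaps have size $k^{-1}$. The horizon thus affects the decision at about $m/\sqrt k$ observations, and $\gamma_{Bw}$ is the last discount factor at which one of them switches.

### Beyond Random Transitions

Call a transition function on $n$ states *sparse* if every state has at most $\log^2n$ successors and at most $\log^2n$ predecessors, and at most $\sqrt n\log n$ states have a self-loop. Large square grid worlds are examples. Call a sequence *superlogarithmic* if it outgrows every power of $\log n$.

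**Definition 4 (Quadratic action variation).** For the underlying transition function,
$$\bar\delta_n^{\,2}=\frac1n\sum_i\|P(\cdot|i,1)-P(\cdot|i,2)\|_2^2.$$

**Theorem 3 (Arbitrary sparse transitions).** *Take any sequence of sparse transition functions with $\bar\delta_n\to\bar\delta>0$, i.i.d. uniform rewards, and a random abstraction with $k$ superlogarithmic. Then, uniformly in $\gamma\in[0,1]$,*
$$\mathbb P(\gamma_{Bw}\le\gamma)=\exp\Big(-c_\infty\bar\delta\,(1-\gamma)\frac{m^{3/2}}{\sqrt n}\Big)+o(1).$$

The underlying MDP need not mix or even be connected. The relevant structural parameter is a mean-square version of the action variation of Jiang, Singh, and Tewari (2016), who use a maximum of $L_1$ distances.

### The Planning Loss

Suppose that the rewards are known and that each row of the abstract transition function is estimated from $N$ independent samples. Let $\mathcal L(\gamma)$ be the average-reward loss, from the worst initial state, of the policy that is $\gamma$-optimal for the empirical model.

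**Theorem 4 (Planning loss).** *In the setting of Thm. 3, let $m$ also be superlogarithmic and let $N/k\to\nu\in(0,\infty]$. Then, uniformly in $\gamma\in[0,1)$,*
$$k^{3/2}\,\mathbb E\mathcal L(\gamma)\to\frac{\pi-1}{8\sqrt3\,\pi^{3/2}}\Big[\underbrace{(1-\gamma)^2\bar\delta^2}_{\text{bias}}+\underbrace{2\gamma^2/\nu}_{\text{variance}}\Big].$$

The proof is in Appendix G. For finite $\nu$, the limit is minimized at the horizon
$$\frac1{1-\gamma^*}=1+\frac{\bar\delta^2\nu}{2}.$$
The limiting loss at $\gamma^*$ is $\gamma^*$ times that of undiscounted planning. For $Fixed(n,3)$, the best horizon is about $1+0.43\,N/k$.

## Related Work

**Effective Planning Horizon** Grand-Clément and Petrik (2023) and Allamigeon et al. (2026) give worst-case bounds on $\gamma_{Bw}$. The closest probabilistic result is that of Loff and Skomra (2024). They prove a polynomial upper bound on the Blackwell horizon of deterministic games on ergodic graphs with random payoffs, also by comparing each payoff with a threshold independent of it. We treat stochastic transitions and obtain the order and the limiting distribution.

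**Random MDPs** Mathieu and Wilson (2013) study the optimal average cost of a random deterministic MDP. Bordenave, Caputo, and Salez (2019) determine the mixing time of a single sparse random chain. Here the chain is selected by optimization, which is why we need a bound over all policies. Our passage to a tree follows the objective method of Aldous and Steele (2004).

**Planning Loss** Jiang et al. (2015) bound the planning loss and observe that an intermediate discount factor performs best. Rathnam et al. (2023) show that lowering the discount factor amounts to shrinking the estimated transitions, and they tune the shrinkage for the mean squared error of the model. Our $\gamma^*$ has the form of such a shrinkage coefficient. Thm. 4 shows that it is asymptotically optimal for the planning loss itself.

## Conclusion

We derived the distribution of the Blackwell discount factor of sparse random MDPs at every level of observability. The horizon has order $m^{3/2}/\sqrt n$ above $n^{1/3}$ observations, and the myopic policy is optimal below that scale.

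**Limitations and Future Work** The results are asymptotic and assume two actions, independent uniform rewards, and random observations of equal size. They concern the abstract MDP. They do not cover agents that use histories, or abstractions aligned with the dynamics. For bounded $k$, the tree contraction and Lem. 3 both use the restriction to two actions and $d\ge3$. Whether the exponential law holds without this restriction is open.

## Appendix A: Notation

We work with the normalized rewards $r_a(s)=\sqrt{12k}\,(R(s,a)-\tfrac12)$, which give the same optimal policies. Positive constants $c,C$ may change from line to line.

| Symbol | Description |
|---|---|
| $\eta$, $x$ | $k^{-1/2}$ and $(1-\gamma)m\eta=(1-\gamma)m^{3/2}/\sqrt n$ |
| $f$, $F$ | Density and distribution function of $r_a(s)$ |
| $\psi$ | Density of $r_1(s)-r_2(s)$ |
| $u$ | $\max(r_1,r_2)$ |
| $v$ | $1-1/\pi$, the limit of $\operatorname{Var}u$ as $k\to\infty$ |
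| $T$ | Bellman operator, $Tz=\max_a(r_a+P_az)$ |
| $\pi$, $r_\pi$ | Blackwell optimal policy and its rewards |
| $\sigma_s$ | $+1$ if $\pi(s)=1$, and $-1$ otherwise |
| $\theta_s$, $\theta_s^-$ | $\theta^\pi_s(1)$ and $\inf_{[\gamma,1)}\theta^\pi_s$, for normalized rewards |
| $\langle z\rangle$, $\operatorname{sp}(z)$ | Average over states, and $\max z-\min z$ |

A *policy kernel* is a matrix whose row $s$ is a convex combination of the rows $s$ of $P_1$ and $P_2$. For any $z,z'$, there is a policy kernel $Q$ with $Tz-Tz'=Q(z-z')$.

## Appendix B: Proof of Proposition 1 and a Reduction

Fix a policy $\pi$. It is optimal at $\gamma$ exactly when $R(s,\bar\pi(s))\le\theta_s^\pi(\gamma)$ for all $s$. The thresholds are rational in $\gamma$, so they have limits in $[-\infty,\infty]$. They are also independent of the unused rewards. Almost surely, therefore, no unused reward equals its limiting threshold.

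It follows that $\pi$ is Blackwell optimal exactly when $R(s,\bar\pi(s))<\theta^\pi_s(1)$ for all $s$. Strictness gives uniqueness. Given $P$ and the rewards used by $\pi$, this event has probability $\prod_sF(\theta^\pi_s(1))$. Its intersection with $\{\gamma_{Bw}\le\gamma\}$ has probability $\prod_sF(\inf_{[\gamma,1)}\theta^\pi_s)$. Summing over $\pi$ proves the formula. $\square$

**The reward density.** The density $f$ is even and log-concave, with variance one. A log-concave density is at most the reciprocal of its standard deviation (Lovász and Vempala 2007), so $f\le1$.

For $k\ge2$, $f$ is the convolution of two log-concave densities of variance at least $1/3$. One is at most $\sqrt3$ and the other has total variation at most $2\sqrt3$, so $f$ is $6$-Lipschitz. Hence $F\ge f^2/12$. With the central limit theorem, this also shows that $f$ converges uniformly to the Gaussian density as $k\to\infty$.

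Let $\lambda(y)=f(\min(y,0))/F(y)$, which is nonincreasing because $F$ is log-concave. Put $\lambda_s=\lambda(\min_ar_a(s))$. We have $\lambda\le1/F$ for all $k$, and $\lambda\le CF^{-1/2}$ for $k\ge2$. Since $F(r_a(s))$ is uniform,
$$\mathbb E\lambda_s^{3/2}\le C\quad(k\ge2),\qquad \mathbb E\big[F(r_a(s))^{-1}\,;\,\mathcal E_0\big]\le2\log n.\tag{1}$$
Here $\mathcal E_0$ is the event that all $F(r_a(s))\ge n^{-2}$, which has probability $1-o(1)$.

Write the factors in Prop. 1 as $1-q_s$. Since $f$ is unimodal and $\theta_s$ exceeds the unused reward,
$$q_s\le\lambda(\theta_s)(\theta_s-\theta_s^-),\qquad\lambda(\theta_s)\le\lambda_s.\tag{2}$$
Set $\tilde q_s=q_s/((1-\gamma)\eta)$, so that $\sum_sq_s=x\langle\tilde q\rangle$.

**Lemma 1 (Averaging).** *Suppose that $m\to\infty$ and $x\to x_0<\infty$. Let $s$ be a uniform state, independent of the MDP. Suppose that $0\le\xi\le\bar\xi$, that $\mathbb E\bar\xi_s^{3/2}=O(1)$, and that, in probability,*
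$$\text{(i) }\tilde q_s-\xi_s\to0,\qquad\text{(ii) }\langle(\tilde q-\bar\xi)_+\rangle\to0,\qquad\text{(iii) }\langle\xi\rangle\to c_0.$$
*Then $\mathbb P(\gamma_{Bw}\le\gamma)\to e^{-c_0x_0}$. If (i) and (ii) hold only on events of probability at least $1-\zeta-o(1)$, the conclusion holds up to an error $\zeta+o(1)$.*

*Proof.* By uniform integrability, $\min(\tilde q_s,\bar\xi_s)-\xi_s\to0$ in $L^1$. Thus $\sum_sq_s\to c_0x_0$ in probability. Also $\max_s\bar\xi_s=O_{\mathbb P}(m^{2/3})$, so (ii) gives $\max_sq_s\to0$. The product $\prod_s(1-q_s)$ lies in $[0,1]$ and converges in probability to $e^{-c_0x_0}$. The same argument applies on the given events. $\square$

**Reduction.** To prove Thms. 2 and 3, we may take any sequence of parameters and pass to subsequences. It suffices to treat $\gamma<1$ with $x\to x_0<\infty$. Indeed, the case $x\to\infty$ then follows by monotonicity in $\gamma$, since the constants are bounded away from zero. We may also assume one of the following:

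- $k\le\log^Cn$, and $k$ is constant or tends to infinity (Appendices D and E);
- $k$ is superlogarithmic (Appendix F).

## Appendix C: The Limiting Tree

Let $b=2kd$, and consider the infinite $b$-ary tree with independent marks at its vertices. A vertex has two independent rewards of density $f$, and $kd$ children per action. The weights of an action form $k$ independent blocks, each drawn as in Def. 1 and divided by $k$.

Let $y$ be a square-integrable function of the marked subtree at a vertex. The children's subtrees are i.i.d. and independent of the weights, so
$$\mathbb E(P_ay-\mathbb Ey)^2=(\beta_d/k)\operatorname{Var}y.$$
Summing over the two actions shows that
$$\min_aP_ay\le y'\le\max_aP_ay\quad\Longrightarrow\quad\operatorname{sd}(y')\le\rho\operatorname{sd}(y),\qquad\rho=\sqrt{2\beta_d/k}.\tag{3}$$
Dividing the $d$ uniform variables by their maximum gives
$$\beta_3=\int_{[0,1]^2}\frac{1+y_1^2+y_2^2}{(1+y_1+y_2)^2}\,dy=2+12\log2-9\log3<0.431.$$
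For $d\ge4$, we bound the sum of squares by the largest weight:
$$\beta_d\le\int_{[0,1]^3}\frac{dy}{1+y_1+y_2+y_3}=22\log2-\tfrac{27}2\log3<0.418.$$
Hence $\rho\le0.93\,\eta$.

Let $H_t=T^t0$. By Eq. 3, $\operatorname{sd}(H_{t+1}-H_t)\le C\rho^t$. So $H_t-\mathbb EH_t$ converges in $L^2$ to some $h$, and $Th-h$ is constant. Let $\pi_t$ and $\pi_\infty$ be greedy for $H_t$ and $h$. Define
$$\Phi_{t,\ell}=\sum_{i<\ell}P_{\pi_t}^iH_t,\qquad\varphi=\sum_{i\ge0}\big(P_{\pi_\infty}^ih-\mathbb EP^i_{\pi_\infty}h\big).$$
The series converges geometrically by Eq. 3. The constant in Thm. 2 is
$$c_{d,k}=\sqrt k\;\mathbb E\big[\psi(Dh)\,|D\varphi|\big].\tag{4}$$

**Approximation.** The root's rewards are independent of $(DH_t,Dh)$, and $\psi\le1$. Thus $\mathbb P(\pi_t\ne\pi_\infty)\le\mathbb E|D(H_t-h)|\to0$. For fixed $k$, termwise convergence and Eq. 3 give $\operatorname{sd}(\Phi_{t,\ell}-\varphi)\to0$ as $t,\ell\to\infty$.

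As $k\to\infty$, each of $H_t,h,\Phi_{t,\ell},\varphi$ differs from $u$ by a variable of standard deviation $O(\eta)$, uniformly in $t,\ell\ge1$. Moreover, $\sqrt k\,Du$ converges in law to $\mathcal N(0,2\beta_dv)$, and $\psi$ converges uniformly to the $\mathcal N(0,2)$ density. Therefore $c_{d,k}\to c_\infty\sqrt{2\beta_d}$. Combining the two cases,
$$\sqrt k\;\mathbb E\big[\psi(DH_t)|D\Phi_{t,\ell}|\big]-c_{d,k}\to0\quad\text{as }t,\ell\to\infty,\text{ uniformly in }k.\tag{5}$$

**Positivity.** The variable $Th$ has no atoms, so $h$ is not constant. Since $\varphi-P_{\pi_\infty}\varphi-h$ is constant, $\varphi$ is not constant either. Take points $p,p'$ in the support of $(h,\varphi)$ with different second coordinates. The weights in each block have full support on the simplex, so the support of $(P_ah,P_a\varphi)$ contains the segment $[p,p']$. The two actions are independent, so the support of $(Dh,D\varphi)$ contains all small multiples of $p-p'$. As $\psi>0$ near zero, $c_{d,k}>0$.

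## Appendix D: Bounds Uniform Over Policies

Here $k\le\log^Cn$. The abstract MDP is a directed graph on $m$ states. The states carry independent marks as in Appendix C, and all edges have independent uniform targets. The weight of a path is the product of its edge weights. Put $t_*=\log_bm$.

A tree variable has *radius* $t$ if it depends only on the marks at depths less than $t$. We evaluate it at a state by unrolling the graph from that state.

Explore the graph breadth-first from a state to depth $t\le t_*/6$. This reveals at most $b^{t+1}\le m^{1/5}$ states and edges. Call an edge a *merge* if its target was already discovered. A merge occurs with probability at most $m^{-3/5}$, and two occur with probability at most $m^{-6/5}$. We use three consequences.

- With probability $1-o(1)$, no such exploration has two merges.
- Given that an exploration has no merge, its marks have the law of the tree.
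- Two distinct states have independent tree neighbourhoods, up to an event of probability $O(m^{-3/5})$. By Chebyshev's inequality, averages of bounded variables of radius $t$ are within $o_{\mathbb P}(1)$ of their means on the tree.

**Lemma 2 (No policy finds rare states).** *Fix $\zeta>0$ and $0<c\le1/20$. Take an event of radius $t\le t_*/10$ whose probability on the tree is at most $m^{-2c}$. Let $B$ be the set of states where it occurs or whose depth-$t$ exploration has a merge. Put $j=\lfloor ct_*\rfloor$. There is $c'>0$ such that, with probability at least $1-\zeta-o(1)$, the paths of length $j$ from any one state to $B$ have total weight at most $m^{-c'}$.*

*Proof.* We first count the paths. Explore from $s$ to depth $t+j$, and redirect each merge to a fresh random tree. The result has the law of the tree. Each depth up to $j$ has at most $m^c$ vertices, at which the event occurs independently. So it occurs at $\lceil2/c\rceil$ or more of them with probability at most $m^{-2}$. We exclude this for all $s$ and all these depths.

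We may assume that there is at most one merge $e$. Redirecting $e$ affects only its tail and the ancestors of its tail. Hence $O(j)$ states of $B$ lie within distance $j$ of $s$. A path of length $j$ from $s$ to a given state is determined by how often it uses $e$. There are thus $O(j^2)$ paths to count.

It remains to bound the weight of a path of length $j$ by a negative power of $m$. For $k\ge2$, the bound $k^{-j}$ suffices, because $\log k/\log b$ is bounded below.

For $k=1$, call an edge *heavy* if its weight exceeds $1-\vartheta$. This has a probability $p$ that tends to zero with $\vartheta$. Call a path or cycle heavy if at least half of its edges are. The expected number of heavy simple cycles is at most $\sum_{\ell\ge1}(2b\sqrt p)^\ell$. The expected number of heavy simple paths of length at least $j/2$ is at most $m\sum_{\ell\ge j/2}(2b\sqrt p)^\ell$. For small fixed $\vartheta$, these are at most $\zeta$ and $o(1)$.

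Every path decomposes into simple cycles and a simple path. Outside the two events just bounded, a path of length $j$ therefore has at least $j/4$ edges that are not heavy. Its weight is at most $(1-\vartheta)^{j/4}$. $\square$

**Lemma 3 (All policies mix).** *There is a deterministic $L=m^{o(1)}$ such that, with probability $1-o(1)$, every policy kernel $Q$ and every $z\in\mathbb R^m$ satisfy*
$$\operatorname{sp}(z)\le L\operatorname{sp}(z-Qz).$$

*Proof.* By scaling, assume $\operatorname{sp}(z-Qz)\le1$. The vector $z-Qz$ is nonnegative at a maximum of $z$ and nonpositive at a minimum, so $|z-Qz|\le1$. Both $y=\max z-z$ and $y=z-\min z$ therefore satisfy
$$\min y=0,\qquad\min_aP_ay\le y+1.\tag{6}$$
Write $W_\tau=\{y\le\tau\}$. We show that Eq. 6 forces $|W_{L/2}|>m/2$. The two resulting sets then intersect, which gives $\operatorname{sp}(z)\le L$.

**Case $k\to\infty$.** Fix a set $W'$ of density $\alpha\le1/2$. The weight that an action gives to $W'$ is an average of $k$ independent $[0,1]$-valued variables of mean $\alpha$. By the Chernoff bound, it reaches $3/4$ with probability at most $e^{-k\,\mathrm{KL}(3/4\|\alpha)}\le\alpha^{ck}$.

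Consider nonempty pairs $W\subseteq W'$ with $|W'|\le\min(\sqrt k|W|,m/2)$, such that every state of $W$ has an action giving weight at least $3/4$ to $W'$. The probability that such a pair exists is at most
$$\sum_{i\le m/2}(2em/i)^i\big(2(i/m)^{ck}\big)^{i/\sqrt k}=o(1).$$
By Eq. 6 and Markov's inequality, $W_\tau\subseteq W_{4(\tau+1)}$ has the stated weight property. So each step $\tau\mapsto4(\tau+1)$ multiplies the size by at least $\sqrt k$ until it exceeds $m/2$. Starting from $\tau=0$, this happens at $\tau\le C\,4^{2\log m/\log k}=m^{o(1)}$.

**Case of constant $k$: small sets.** Define heavy edges as in Lem. 2, and choose $\vartheta\le1/2$ with $2b\sqrt p\le b^{-40}$. Put $\kappa=\sqrt{1-\vartheta}$. Call a state *$t$-clean* if its depth-$t$ neighbourhood is a tree whose root-to-leaf paths all have weight at most $\kappa^t$. On the infinite tree, this fails with probability at most $b^{-40t}$.

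Let $t(K)=\lfloor\frac1{20}\log_b(m/K)\rfloor$. A set of $K$ states is *clean* if its states are $t(K)$-clean with disjoint neighbourhoods. Write
$$\alpha=K/m,\qquad t=t(K),\qquad K'=\lfloor K\kappa^{-t}/4\rfloor,\qquad t'=t(K').$$
For a small constant $\alpha_0$ and all $\alpha\le\alpha_0$,
$$\kappa^{-t}\ge16,\qquad K\alpha^{-c}\le K'\le K\alpha^{-1/20},\qquad t'\le t,\qquad b^{-40t'}\le\alpha.$$

Fix a set of $K$ states, reveal its depth-$t$ neighbourhoods, and suppose that it is clean. Explore from its $Kb^t$ leaves to depth $t'$, one leaf at a time. A leaf *fails*, and its exploration stops, when an edge hits any state already discovered. It also fails if it is not $t'$-clean. Given the past, a leaf fails with probability at most
$$b^{3t+2}\alpha+\alpha\le2b^2\alpha^{17/20}.$$
The probability that some clean set of size $K$ has at least $4K$ failing leaves is therefore at most
$$\binom mK\binom{Kb^t}{4K}\big(2b^2\alpha^{17/20}\big)^{4K}\le(e/\alpha)^K\big(2b^2\alpha^{4/5}\big)^{4K}\le\alpha^{2K},$$
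after decreasing $\alpha_0$. The sum over $K\le\alpha_0m$ is $o(1)$, and we exclude this event.

Suppose now that $W_\tau$ contains a clean set of size $K\le\alpha_0m$. From each of its states, follow the minimizing actions in Eq. 6 for $t$ steps. The expectation of $y$ is then at most $\tau+t$. So at least half of the mass lies in $W_{2(\tau+t)}$, and it occupies at least $\kappa^{-t}/2$ leaves. After removing the failing leaves, at least $K\kappa^{-t}/2-4K\ge K'$ remain in total. Thus $W_{2(\tau+t)}$ contains a clean set of size $K'$.

To start, apply Lem. 2 with $c=1/20$ to the states that are not $t(1)$-clean. After $j$ steps from a zero of $y$, half of the mass lies in $W_{2j}$, and only $o(1)$ lies on those states. So $W_{2j}$ contains a clean singleton. This holds with probability $1-o(1)$, because $\zeta$ is arbitrary.

Each round multiplies $\log(m/K)$ by at most $1-c$. After $O(\log\log m)$ rounds, we obtain $|W_\tau|>\alpha_0m$ with $\tau\le\log^Cm$.

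**Case of constant $k$: large sets.** Fix a small $\epsilon>0$. Consider pairs $W\subseteq W'$ with
$$|W|\ge\alpha_0m,\qquad|W'|=\alpha m\le\min(|W|+\epsilon m,\ m/2),$$
such that every state of $W$ has an action giving weight at least $1-\epsilon$ to $W'$. Such an action either has a weight at most $\epsilon$ or has all of its $kd\ge3$ targets in $W'$. A state thus qualifies with probability at most $2\alpha^3-\alpha^6+o_\epsilon(1)$.

For each $\alpha$, the expected number of such pairs is at most $\exp\big(m[\alpha A(\alpha)+o_\epsilon(1)]\big)$, uniformly on $[\alpha_0,1/2]$, where
$$A(\alpha)=-\frac{1-\alpha}\alpha\log(1-\alpha)+\log(2\alpha^2-\alpha^5).$$
On $(0,1/2]$, the first term has derivative at least $-1$ and the second has derivative greater than $3$. Hence $A(\alpha)\le A(1/2)=\log(15/16)<0$. For small $\epsilon$, no such pair exists, with probability $1-o(1)$.

By Markov's inequality, each step $\tau\mapsto(\tau+1)/\epsilon$ then adds at least $\epsilon m$ states until $|W_\tau|>m/2$. A bounded number of steps completes the proof. $\square$

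## Appendix E: Proof of Theorem 2 for Small $k$ and of Proposition 2

Fix $\zeta>0$. We work on $\mathcal E_0$, on the event of Lem. 3, and on the events from two applications of Lem. 2. Together they have probability at least $1-2\zeta-o(1)$. Constants may depend on $\zeta$, which is sent to zero at the end.

**Step 1: linearizing the thresholds.** Regard vectors modulo constants, with norm $\operatorname{sp}$, and let $G_\gamma=(I-\gamma P_\pi)^{-1}$ on this space. By Lem. 3, $G_1$ exists and has norm at most $L$. Since $1-\gamma\le m^{-1+o(1)}$, the norm is at most $2L$ throughout $[\gamma,1]$. We have
$$\theta^\pi_s(\gamma)=r_\pi(s)+\sigma_s\gamma(DG_\gamma r_\pi)(s),\qquad\frac{d}{d\gamma}\theta^\pi_s(\gamma)=\sigma_s(DG_\gamma^2r_\pi)(s).\tag{7}$$
Since $|r_a|\le\sqrt{3k}$, the first and second derivatives are at most $m^{o(1)}$ in absolute value. Put $h^*=G_1r_\pi$ and $\varphi^*=G_1h^*$. Then
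$$\theta_s=r_\pi(s)+\sigma_sDh^*(s),\qquad\frac{\theta_s-\theta^-_s}{1-\gamma}=(\sigma_sD\varphi^*(s))_++O(m^{-1/2}).\tag{8}$$
The unused rewards lie below the thresholds. So $\pi$ is greedy for $h^*$, and $Th^*-h^*$ is constant.

**Step 2: $h^*$ is local.** Let $t_0=\lfloor t_*/100\rfloor$. The ratio $\log(1/\rho)/\log b$ is bounded below, so $\operatorname{sd}(H_{t_0+1}-H_{t_0})\le m^{-c}$ on the tree. By Chebyshev's inequality, this increment deviates from its mean by more than $m^{-c/2}$ with probability at most $m^{-c}$. Apply Lem. 2 to this event, with $j\le t_*/100$, and put $t=t_0+j$.

For some policy kernels $Q_i$,
$$H_{t+1}-H_t=Q_1\cdots Q_j(H_{t_0+1}-H_{t_0}).$$
The increments are bounded by $\sqrt{3k}$, so Lem. 2 gives $\operatorname{sp}(TH_t-H_t)\le m^{-c}$.

Now choose a policy kernel $Q$ with $Th^*-TH_t=Q(h^*-H_t)$. Modulo constants, $(I-Q)(h^*-H_t)=TH_t-H_t$. By Lem. 3, for some $c_1>0$,
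$$\operatorname{sp}(h^*-H_t)\le\epsilon:=m^{-c_1}.\tag{9}$$
Thus $\pi=\pi_t$ outside the set $B_0=\{|r_1-r_2+DH_t|\le\epsilon\}$. On the tree, this event has probability at most $2\epsilon$.

This proves Prop. 2. Indeed, $|B_0|\le m^{1-c}$ with probability $1-o(1)$. Also, the optimal average reward and that of $\pi_t$ both lie between the minimum and the maximum of $TH_t-H_t$.

**Step 3: $\varphi^*$ is local at most states.** Let $\ell_0=\lfloor\min(c_1/8,1/100)\,t_*\rfloor$. Let $B_1$ be the event that $B_0$ is reachable within $2\ell_0+1$ steps. Its radius $t_1=t+2\ell_0+2$ is at most $t_*/10$. Its probability on the tree is at most $2\epsilon b^{2\ell_0+2}\le m^{-c}$.

At a state outside $B_1$, and at its children, $P_\pi^iH_t=P_{\pi_t}^iH_t$ for all $i\le2\ell_0$. On the tree, $\operatorname{sd}(P_{\pi_t}^{\ell_0}H_t)\le m^{-c}$ by Eq. 3. Apply Lem. 2, with some $j'\le\ell_0$, to the union of $B_1$ and the corresponding deviation event. Since $|H_t|\le t\sqrt{3k}$, we obtain $\operatorname{sp}(P_\pi^\ell H_t)\le m^{-c}$ for $\ell=\ell_0+j'$.

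The identity $G_1H_t=\sum_{i<\ell}P_\pi^iH_t+G_1P_\pi^\ell H_t$ and Eq. 9 now give
$$D\varphi^*(s)=D\Phi_{t,\ell}(s)+O(m^{-c})\qquad(s\notin B_1).\tag{10}$$

**Step 4: averaging.** Call a state *regular* if its depth-$t_1$ exploration has no merge. At a regular state, define
$$Z=DH_t,\qquad Y=\sqrt k\,D\Phi_{t,\ell},\qquad\theta^\circ_a=r_a\pm Z,\qquad\xi=\sum_a\mathbf 1\{r_{\bar a}<\theta_a^\circ\}\frac{f(\theta_a^\circ)}{F(\theta_a^\circ)}(\pm Y)_+.$$
Here $\bar a$ is the other action, and the sign is $+$ for $a=1$ and $-$ for $a=2$. At the remaining states, set $\xi=\bar\xi=0$.

On the tree, $(Z,Y)$ is independent of the root's rewards, and $\mathbb EY^2\le C$. Integrating over $r_{\bar a}$ and then over $r_a$ gives $\mathbb E\xi=\mathbb E[\psi(Z)|Y|]$. By Eq. 5, this is $c_{d,k}+o(1)$. We now check the conditions of Lem. 1.

*Domination.* At regular states, let $\bar\xi=\Lambda(1+|Y|)$. For $k\ge2$, take $\Lambda=\lambda_s$ and put $\Lambda'=0$. For $k=1$, write $y_a=r_a+\sqrt3$ and $y'_a=\theta_a^\circ+\sqrt3$, and take
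$$\Lambda=1+\sum_a\sqrt{\frac2{y_{\bar a}|y_a'|}},\qquad\Lambda'=\sum_a\frac{\mathbf 1\{|y'_a|\le2\epsilon\}}{y_{\bar a}}.$$
In both cases, $\xi\le\bar\xi$ and $\lambda(\theta_s)\le\Lambda+\Lambda'$. For $k=1$, the latter follows from $\lambda(\theta_s)\le1+1/(\theta_s+\sqrt3)$. Indeed, with $a=\pi(s)$, the quantity $\theta_s+\sqrt3$ exceeds $y_{\bar a}$ and is within $\epsilon$ of $y'_a$.

We also have $\mathbb E[\Lambda^{3/2}\mid Z,Y]\le C$. For $k\ge2$ this is Eq. 1. For $k=1$ it holds because $y_{\bar a}$ and $y'_a$ are conditionally independent with bounded densities. So $\mathbb E\bar\xi^{3/2}\le C$.

*Condition (i).* With probability $1-o(1)$, a uniform state is regular and outside $B_1$. There, $\theta_s$ and $\theta^-_s$ are within $m^{-c}$ of $\theta^\circ_{\pi_t(s)}$. The variables $Y$ and $1/F(\min_ar_a)$ are tight. The density $f$ is $6$-Lipschitz for $k\ge2$. For $k=1$, it is constant within distance $m^{-c}$ of each $\theta_a^\circ$, with probability $1-o(1)$. Eqs. 8 and 10 then give $\tilde q_s-\xi_s\to0$.

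*Condition (ii).* By Eqs. 2, 8 and 10,
$$(\tilde q_s-\bar\xi_s)_+\le m^{o(1)}\Big(\lambda_s\mathbf 1\{s\text{ not regular}\}+(\Lambda\mathbf 1_{B_1}+\Lambda')\mathbf 1\{s\text{ regular}\}\Big).$$
Regularity is independent of the rewards. By Eq. 1 and Hölder's inequality, the three terms have expectations on $\mathcal E_0$ of order at most $m^{-3/5}\log n$, $m^{-c}$ and $\epsilon\log n$.

*Condition (iii).* This follows by truncating $\xi$ and using the concentration of local averages from Appendix D.

Lem. 1 applies, and letting $\zeta\to0$ completes the proof. $\square$

## Appendix F: Proof of Theorem 3 and of Theorem 2 for Large $k$

Here $k$ is superlogarithmic, and $\tilde O$ hides powers of $\log n$. "With high probability" means with probability $1-O(n^{-10})$. Let $J$ be the $m\times m$ matrix with all entries $1/m$, and let $D_s$ be row $s$ of $D$.

**Fact 1 (Tropp 2011).** *Let $M$ be a martingale of $m\times m$ matrices started at zero. Suppose that its increments $X_i$ have norm at most $K$, and that $\sum_i\mathbb E_{i-1}X_iX_i^\top$ and $\sum_i\mathbb E_{i-1}X_i^\top X_i$ have norm at most $V$. Then $\mathbb P(\|M\|_{op}\ge y)\le2m\exp(-y^2/(2V+2Ky/3))$.*

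**Lemma 4 (Abstract transitions).** *With high probability,*
$$\|P_a-J\|_{op}=\tilde O(\eta),\qquad\max_{s,s'}|(P_a-J)(s,s')|=\tilde O\big(\eta(\eta+m^{-1/2})\big).$$
*If $m$ is also superlogarithmic, then $k\|D_s\|_2^2\to\bar\delta^2$ in $L^1$.*

*Proof.* Let $\omega(i)$ be the observation of the underlying state $i$. Then
$$kP_a=\sum_{i,i'}P(i'|i,a)\,e_{\omega(i)}e_{\omega(i')}^\top.$$
With high probability, each observation contains $\tilde O(1+\sqrt{k/m})$ states with self-loops. This bounds the contribution of the loops.

Split the other edges into $\tilde O(1)$ matchings of at most $n/4$ edges each. Treat each matching separately, revealing the observations of its endpoints one edge at a time. By Hoeffding's inequality for sampling without replacement, with high probability each observation always has a share $(1+\tilde O(\eta))/m$ of the unrevealed states. We stop the process if this fails. Until then, every pair of observations has conditional probability $(1+\tilde O(\eta))/m^2$.

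The conditional means, summed over all matchings, thus form a matrix with entries $(k/m)(1+\tilde O(\eta))$. Each martingale part satisfies Fact 1 with $K=2$ and $V=O(k)$, so its norm is $\tilde O(\sqrt k)$. Each of its entries satisfies the scalar case with $V=O(k/m)$, and so is $\tilde O(1+\sqrt{k/m})$. This proves both bounds.

For the last claim, put $w_{i'}=\sum_{i\in s}(P(i'|i,1)-P(i'|i,2))$, so that $kD_s=\sum_{i'}w_{i'}e_{\omega(i')}^\top$. These coefficients are $\tilde O(1)$ and sum to zero, and $\tilde O(k)$ of them are nonzero.

Expand $\sum_{i'}w_{i'}^2$. The diagonal terms equal $k\bar\delta_n^2+O(\sqrt k)$ in $L^1$. There are $\tilde O(n)$ pairs of distinct states that are adjacent or share a successor, and each lies in $s$ with probability at most $m^{-2}$. Hence the cross terms, and the terms with $i'\in s$, contribute $o(k)$. So $\sum_{i'\notin s}w_{i'}^2=k\bar\delta^2+o(k)$ in $L^1$.

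Given the members of $s$, reveal $\omega(i')$ successively for the states $i'\notin s$ with $w_{i'}\ne0$, stopping as above. Each of the other $m-1$ observations has conditional probability $(1+\tilde O(\eta))/(m-1)$. The entry bound gives $\sum_{i'\notin s}w_{i'}=-kD(s,s)=o(\sqrt k)$. The sum of the conditional means therefore has norm $\tilde O(\sqrt{k/m})$.

The martingale part $M=\sum_jX_j$ has increments of squared norm $w_{i'}^2(1+O(1/m))$. Moreover,
$$\|M\|_2^2-\sum_j\|X_j\|_2^2=2\sum_jM_{j-1}\cdot X_j$$
has mean zero and variance $\tilde O(k^2/m)$. Together these give $\|kD_s\|_2^2=k\bar\delta^2+o(k)$ in $L^1$. $\square$

**Expansion of the thresholds.** Use the norm $\|z\|=\langle z^2\rangle^{1/2}$. Every policy satisfies $\|P_\pi-J\|_{op}^2\le\sum_a\|P_a-J\|_{op}^2$. Modulo constants, therefore, $G_\gamma=I+\tilde O(\eta)$ for all $\gamma\in[0,1]$. Also $\|D\|_{op}=\tilde O(\eta)$, and with high probability all rewards are $\tilde O(1)$.

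Since $\pi$ is greedy for $h^*=G_1r_\pi$, we have $0\le u-r_\pi\le|Dh^*|$. Thus $\|u-r_\pi\|=\tilde O(\eta)$, and uniformly in $\gamma$,
$$\|\theta-u\|=\tilde O(\eta),\qquad\|DG_\gamma r_\pi-Du\|+\|DG_\gamma^2r_\pi-Du\|=\tilde O(\eta^2).\tag{11}$$
Integrating Eq. 7 and using Minkowski's inequality gives
$$\frac{\theta_s-\theta_s^-}{(1-\gamma)\eta}=(\sigma_sY_s)_++e_s,\qquad Y=\sqrt k\,Du,\qquad\|e\|=\tilde O(\eta).\tag{12}$$
By Eq. 1, $\langle\lambda_s^2\rangle=O_{\mathbb P}(\log n)$.

If $m\le k^{1/3}$, then $x\le k^{-1/6}$. Eqs. 2 and 12 and the Cauchy-Schwarz inequality give $\sum_sq_s\to0$, so both sides of Thm. 3 tend to one. We may therefore assume that $m$ is superlogarithmic.

**Averaging.** Replace $Y_s$ by
$$Y_s^\circ=\sqrt k\sum_{s'\ne s}D(s,s')(u(s')-\mathbb Eu),$$
which is independent of the rewards at $s$. By Lem. 4, Eq. 12 remains valid with $\|e\|=\tilde O(\eta+m^{-1/2})$. Let $\sigma_s^\circ$ be the sign of $r_1(s)-r_2(s)$, and set
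$$\xi_s=\frac{f(u(s))}{F(u(s))}(\sigma_s^\circ Y_s^\circ)_+,\qquad\bar\xi_s=\lambda_s|Y_s^\circ|.$$

Independence, Eq. 1 and Lem. 4 bound $\mathbb E\bar\xi_s^{3/2}$. Condition (ii) of Lem. 1 follows from $\langle\lambda_s|e_s|\rangle\le\langle\lambda_s^2\rangle^{1/2}\|e\|\to0$. Condition (i) follows from Eqs. 11 and 12, since $f$ is Lipschitz and $\sigma_s=\sigma_s^\circ$ unless $|r_1-r_2|(s)\le|Dh^*|(s)$.

For (iii), take independent uniform states $s,s'$. Given $P$,
$$\mathbb E(kD_s\cdot D_{s'})^2\le k^2\|D\|_{op}^4/m=o(1).$$
By Lem. 4, the coefficients $\sqrt kD(s,\cdot)$ are uniformly $o(1)$, and their squared norm tends to $\bar\delta^2$. Apply Lyapunov's central limit theorem conditionally on $P$. The four rewards at $s$ and $s'$, together with $Y_s^\circ$ and $Y^\circ_{s'}$, converge to independent centred Gaussians. The last two have variance $v\bar\delta^2$.

So $\xi_s$ and $\xi_{s'}$ are asymptotically independent, and they are uniformly integrable. Since $u$ has density $2fF$,
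$$\langle\xi\rangle\to\Big(\lim2\int f^2\Big)\,\bar\delta\sqrt{\frac v{2\pi}}=c_\infty\bar\delta.$$
Lem. 1 proves Thm. 3.

Finally, the transitions of $Fixed(n,d)$ are sparse with probability $1-o(1)$, and $\bar\delta_n^2\to2\beta_d$ in probability. Conditioning on them proves the remaining case of Thm. 2. $\square$

## Appendix G: Proof of Theorem 4

Hats denote quantities in the empirical model. The normalized loss is at most $\sqrt{12k}$, so events of probability $O(n^{-10})$ can be ignored. All estimates below are uniform in $\gamma$.

The column sums of $P_a$ are at most $\log^2n$. Fact 1, applied to the samples, therefore gives $\|\hat P_a-P_a\|_{op}=\tilde O(N^{-1/2})=\tilde O(\eta)$. The argument for Eq. 11 then applies to the empirical $\gamma$-optimal policy $\hat\pi$ as well.

Put $X=r_1-r_2$, $A=Du$ and $\hat A=\gamma\hat Du$. The policies $\pi$ and $\hat\pi$ follow the signs of the gaps
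$$\Delta=X+A+e,\qquad\hat\Delta=X+\hat A+\hat e,\qquad\|e\|+\|\hat e\|=\tilde O(\eta^2).$$
The entries of $u$ are i.i.d., uniformly sub-Gaussian, and independent of $(P,\hat P)$. So, with high probability, all entries of $A$ and $\hat A$ are $\tilde O(\eta)$.

Let $\mu$ be the stationary distribution of $P_{\hat\pi}$, which is unique because $\|P_{\hat\pi}-J\|_{op}<1$. Averaging the Bellman equation for $h^*$ against $\mu$ gives
$$\sqrt{12k}\,\mathcal L(\gamma)=\sum_s\mu(s)l_s,\qquad l=|\Delta|\,\mathbf 1\{\hat\pi\ne\pi\}\le|\Delta-\hat\Delta|.$$

**The main term.** Let $l^\circ=|X+A|\,\mathbf 1\{(X+A)(X+\hat A)<0\}$. Condition on $(u,P,\hat P)$, which determine $A$ and $\hat A$. Then $X_s$ has density
$$y\mapsto\frac{f(u(s)-|y|)}{2F(u(s))}\le\frac1{2F(u(s))},$$
and this upper bound has expectation one. Since $f$ is Lipschitz,
$$\mathbb El_s^\circ=\mathbb E\Big[\frac{f(u(s))}{2F(u(s))}\cdot\frac{(A_s-\hat A_s)^2}2\Big]+\tilde O(\eta^3).$$

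Now $A_s-\hat A_s=(D_s-\gamma\hat D_s)\cdot(u-\mathbb Eu)$. By Lem. 4 and the multinomial variance formula, the coefficient of $u(s)$ has mean square $o(\eta^2)$, and
$$k\,\mathbb E\|D_s-\gamma\hat D_s\|_2^2=(1-\gamma)^2\bar\delta^2+2\gamma^2/\nu+o(1).$$
We also have $\mathbb E[f(u)/(2F(u))]=\int f^2\to1/(2\sqrt\pi)$. By independence of the entries of $u$,
$$k\,\mathbb E\langle l^\circ\rangle=\frac v{4\sqrt\pi}\big[(1-\gamma)^2\bar\delta^2+2\gamma^2/\nu\big]+o(1).\tag{13}$$

**Replacing $l^\circ$ by $l$.** The states with $|e_s|+|\hat e_s|>\eta^{5/4}$ form a fraction $\tilde O(\eta^{3/2})$ of all states. At these states, $l$ and $l^\circ$ are at most $\tilde O(\eta)+|e_s|+|\hat e_s|$. Their contribution to either average is $\tilde O(\eta^{5/2})$.

At any other state, both losses vanish unless $|X_s|=\tilde O(\eta)$, and both are at most $\tilde O(\eta)$. They differ by at most $\eta^{5/4}$, unless $X_s$ is within $\eta^{5/4}$ of $-A_s$ or $-\hat A_s$. The conditional density bound then gives $\mathbb E\langle|l-l^\circ|\rangle=\tilde O(\eta^{9/4})$.

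**Replacing the uniform distribution by $\mu$.** The identity $\mu-\mathbf 1^\top/m=\mu(P_{\hat\pi}-J)$ gives $\|m\mu-1\|=\tilde O(\eta)$. From $l\le|\Delta-\hat\Delta|$ we get $\|l\|^2\le\tilde O(\eta)\langle l\rangle+\tilde O(\eta^4)$, and so $\mathbb E\|l\|=\tilde O(\eta^{3/2})$. By the Cauchy-Schwarz inequality,
$$\mathbb E\Big|\sum_s\mu(s)l_s-\langle l\rangle\Big|=\tilde O(\eta^{5/2}).$$

Both replacement errors are $o(1/k)$. Dividing Eq. 13 by $\sqrt{12}$ gives the theorem. $\square$
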